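# Stable reciprocity with limited payoff memory: pairs versus groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of direct reciprocity usually let individuals imitate on the basis of expected payoffs. Glynatsi, McAvoy and Hilbe asked what changes when only a few recent payoffs are remembered, and found less cooperation among simple strategies of the donation game. We study this question for strategies of arbitrary complexity, in long symmetric games with rare errors. A payoff is called stable if some strategy earns it while keeping every mutant's fixation probability at most a constant multiple of the neutral value. The answer depends on the group size $n$. In every finite two-player game, for every finite payoff memory and every finite positive selection strength, the efficient payoff is stable and no other payoff is. For every $n\ge3$, no finite memory gives this guarantee at all selection strengths. When only the last round is remembered, the stable payoffs of a two-action social dilemma are exactly those of the maximal lotteries of an explicit comparison matrix. In the linear public goods game, full cooperation is stable for all memories and selection strengths if and only if the multiplication factor is at least $n/(\lfloor n/2\rfloor+1)$.

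## 1 Introduction

Repeated interaction allows individuals to reward cooperation and punish defection [1]. If such behaviour spreads by imitation, learners must judge which strategies are successful. Most models supply them with exact expected payoffs, although a real learner may only have a few recent experiences to go by.

Glynatsi, McAvoy and Hilbe [2] examined this assumption in the repeated donation game. They derived conditions under which Generous Tit-for-Tat resists an unconditional defector, and they simulated evolution among reactive and memory-one strategies. Remembering a single payoff reduced cooperation markedly. Among reactive strategies, remembering a few payoffs restored most of it. These findings leave open whether the loss is forced by the memory constraint, and whether a few payoffs are enough in other games.

For expected payoffs there is a benchmark. Suitable forms of evolutionary stability select efficient play among strategies of finite complexity [3,4]. Dal Bó and Pujals [5] allow arbitrary complexity in the prisoner's dilemma, and obtain full efficiency under a symmetry assumption on the strategy. These results rely on selection being driven by mean payoffs. With limited memory, selection depends nonlinearly on entire payoff distributions. A strategy that often wins a little and occasionally loses a lot can then spread despite a lower mean.

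Here we determine when this distortion affects the selection of efficient play, allowing all strategies in long games with rare errors. In pairs it never does, even if a single round is remembered. In groups of three or more, imitation can act like a majority vote, and it can favour outcomes in which many gain at the expense of a few. We characterize the resulting outcomes for social dilemmas with last-round memory. We also find an exact threshold for the public goods game and bound the loss of efficiency in general games.

## 2 Model and Methods

**The repeated game.** A population has $N$ members, who interact in randomly formed groups of size $n\ge2$. Each round, every player chooses from a finite set $A$ of at least two actions. At the action profile $a$, player $i$ earns $g_i(a)$. The game is symmetric, meaning that permuting the players permutes their payoffs. Unless stated otherwise, payoffs lie in $[0,1]$. A change of units only rescales the selection strength. The *efficient payoff* is
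$$g^*=\max_a\frac1n\sum_i g_i(a).$$

Another round follows with probability $\delta$. Each chosen action is independently replaced by a uniformly random one with probability $\varepsilon>0$. The realized actions are observed by the group. A *strategy* is any rule that maps their history to a mixed action and does not depend on how the co-players are labelled.

**Payoff memory and imitation.** The last $\ell$ rounds of a game form its *block*. As in [2], games too short to supply a block are disregarded. The block therefore equals $h$ with probability $\mathbb E f_h$, where
$$f_h=(1-\delta)\sum_{\tau\ge0}\delta^\tau\,\mathbf 1\{\text{rounds }\tau,\dots,\tau+\ell-1\text{ equal }h\}\tag{1}$$
is evaluated on an infinite play. A player's *record* is its average payoff in the block. We write $\pi(s)$ for the mean record when everyone uses strategy $s$. It differs from the usual expected payoff per round by at most $\ell(1-\delta)$.

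With *payoff memory* $(m,\ell)$, an individual averages its records from $m$ independently sampled games. A learner with average $\pi_{\rm L}$ copies a role model with average $\pi_{\rm RM}$ with probability
$$\frac1{1+e^{-\beta(\pi_{\rm RM}-\pi_{\rm L})}},$$
where $0<\beta<\infty$ is the selection strength. The main scenario of [2] is $m=\ell=1$. Mutations are rare, and $\rho(s,s')$ denotes the probability that one mutant $s'$ takes over a population using $s$.

**Stability.** We say that a statement holds *in long games with rare errors* if it holds for all sufficiently small $\varepsilon$ and, given $\varepsilon$, for all $\delta$ sufficiently close to one. Both thresholds may depend on $N$.

A number $\pi$ is a *stable payoff* if there is a constant $C$ with the following property. For every $N$, in long games with rare errors, some strategy $s$ satisfies
$$|\pi(s)-\pi|\le C/N\qquad\text{and}\qquad\rho(s,s')\le C/N\ \text{ for all strategies }s'.\tag{2}$$
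The strategy may depend on $N$, $\varepsilon$ and $\delta$. The order $1/N$ is the best possible, because neutral mutants fix with that probability. Condition (2) relaxes evolutionary robustness [6] by a constant factor. This makes it insensitive to details of the matching, such as whether learner and role model can remember the same game.

## 3 Results

All proofs are in the electronic supplementary material.

**Pairwise interactions.** Consider one outcome that pays two players $x_1,x_2$ and another that pays $y_1,y_2$. Roles are random, so all four comparisons between the outcomes are equally likely. For any odd, strictly increasing function $t$, both
$$t(x_1-y_1)+t(x_2-y_2)\qquad\text{and}\qquad t(x_1-y_2)+t(x_2-y_1)$$
have the sign of $x_1+x_2-y_1-y_2$. Comparisons of single payoffs thus rank such outcomes by their total. A mutant need not accept random roles, however. We construct residents who enforce them: against any co-player, each block is about as frequent as its mirror image.

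**Theorem 1.** *Fix a symmetric two-player game, a memory $(m,\ell)$ and a selection strength $\beta$. There are $c,C>0$ such that for every $N$, in long games with rare errors, the following hold.*

*(a) For every strategy $s$ there is a mutant $s'$ with*
$$\rho(s,s')\ge c\sqrt{\frac{g^*-\pi(s)}{N}}.$$

*(b) There is a strategy $s$ with $\pi(s)\ge g^*-1/N$ and $\rho(s,s')\le C/N$ for all $s'$. It can be chosen independently of $m$ and $\beta$.*

*Hence $g^*$ is the unique stable payoff.*

The gap between $N^{-1/2}$ and $N^{-1}$ also affects the long run. Consider the process simulated in [2], in which successive mutants either fix or vanish. A memory-$L$ strategy is one that depends only on the last $L$ rounds.

**Corollary.** *In the setting of Theorem 1, fix $L\ge1$. For every $N$, in long games with rare errors, there is a strategy $U$ with the following property. Let each mutant be $U$ with probability $\xi>0$, and otherwise be drawn from any fixed distribution on memory-$L$ strategies. Then the stationary mean payoff is at least $g^*-C/(\xi\sqrt N)$.*

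In this regime, one additional strategy makes cooperation in the donation game almost complete in large populations, even with last-round memory.

**Group interactions with last-round memory.** With three or more roles, the pairing argument fails and comparisons can be cyclic. Call a two-action game a *social dilemma* if defectors earn strictly more than cooperators in every mixed group, and mutual cooperation pays strictly more than mutual defection.

Let $X_k$ be the payoff of a random member of a group with $k$ cooperators. For independent draws, put
$$M_{jk}=\mathbb E\tanh\frac{\beta(X_j-X'_k)}2,\qquad 0\le j,k\le n.$$
A probability vector $p$ is a *maximal lottery* [7] if $\sum_kM_{jk}p_k\le0$ for all $j$. Since $M$ is skew-symmetric, the minimax theorem guarantees that one exists.

**Theorem 2.** *In any social dilemma with $m=\ell=1$, the stable payoffs are exactly the numbers $\sum_kp_k\,\mathbb EX_k$ for which $p$ is a maximal lottery.*

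As an example, take the linear public goods game. Cooperators pay $1$, and with $k$ cooperators everyone receives $rk/n$, where $1<r<n$. Let $n=3$ and $r<3/2$. As $\beta\to\infty$,
$$(M_{32},M_{13},M_{21})\to(\tfrac13,\tfrac13,\tfrac19).$$
Three cooperators beat two, two beat one, and one beats three. For large $\beta$ the maximal lottery is unique, with $p_0=0$ and $(p_1,p_2,p_3)$ proportional to these three entries. The unique stable cooperation rate therefore tends to $4/7$.

**A threshold for public goods.** In this example, full cooperation fails because a majority gains by free riding on a minority. That turns out to be the only obstruction, whatever the memory. Put
$$r_n=\frac n{\lfloor n/2\rfloor+1}.$$

**Theorem 3.** *Consider the linear public goods game with $n\ge3$, in the units above.*

*(a) If $r\ge r_n$, the full-cooperation payoff $r-1$ is stable for all $m$, $\ell$ and $\beta$. For $m=1$ it is the only stable payoff.*

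*(b) If $r<r_n$, there are $0<\theta_1\le\theta_2<\infty$, depending only on $n$ and $r$, such that $r-1$ is stable when $\beta/m<\theta_1$ and is not stable when $\beta/m>\theta_2$.*

Below the threshold, the number of remembered games must grow in proportion to the selection strength. Remembering more rounds of each game cannot replace this.

**The effect of memory in general games.** The ratio $\beta/m$ also bounds the loss of efficiency in arbitrary games.

**Theorem 4.** *Consider symmetric games with payoffs in $[0,1]$.*

*(a) For all $n$, $m$, $\ell$ and $\beta$, every stable payoff is at least $g^*-(\beta/m)^2$.*

*(b) For each $n\ge3$ there is $c_n>0$ such that, for $\ell=1$ and any $m$ and $\beta$, some $n$-player game has a stable payoff of at most $g^*-c_n\min\{1,(\beta/m)^2\}$.*

*(c) For each $n\ge3$ there is one $n$-player game in which, for every $(m,\ell)$ and all sufficiently large $\beta$, an inefficient payoff is stable and $g^*$ is not.*

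When one round per game is remembered, the worst loss is thus zero for pairs and of order $\min\{1,(\beta/m)^2\}$ for each larger group size.

## 4 Discussion

How much payoff memory reciprocity needs depends on how many individuals interact. In the regime studied here, one remembered payoff selects efficient play in pairs. In groups, no finite memory works for all games and selection strengths, and the distribution of gains matters alongside their total.

Sampled payoffs are known to alter selection in one-shot games [8,9], whereas imitation that is linear in payoff differences responds only to means [10]. For repeated two-player games, Nowak [11] recently obtained near-maximal payoffs in simulations with few sampled co-players, each game being evaluated by its long-run payoff. Our results concern realized payoffs and unrestricted strategies.

Several ingredients have precedents. Our mutants use Robson's secret handshake [12], hidden in the noise by an argument related to [13]. Our residents use statistical reviews in the manner of Radner [14]. Their punishment extends the copycat strategy of Feldman, Kalai and Tennenholtz [15] from rounds to blocks, using Blackwell's method [16]; see also [17]. Combining efficiency with protection against being outperformed is the idea behind friendly rivals [18]. The conflict between public goods and transfers to a majority is familiar from electoral competition [19].

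The results have limits. Errors are rare relative to the population size, and games are long relative to both. The stable strategies keep extensive records of actions, so we do not show that simple strategies suffice. Stability does not exclude eventual displacement through neutral drift [20], and the Corollary is our only statement about long-run frequencies. For groups outside the setting of Theorem 2, we give necessary conditions and sufficient conditions but no full characterization.

---

# Electronic supplementary material

Section S1 reduces fixation to a comparison of record laws. Section S2 constructs the strategies we need. Sections S3 and S4 prove the results for pairs and for groups.

## S1 Fixation probabilities

**Notation.** Distances between laws are in total variation. Constants may depend on the game, $m$, $\ell$ and $\beta$. They do not depend on $N$, $\varepsilon$, $\delta$ or the strategies unless we say so.

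A block law is *balanced* if it is invariant under permutations of the players. A record law is balanced if it arises from such a block law. Play among identical strategies is balanced. There are finitely many blocks, so the balanced laws form a compact set.

For a profile $a$, let $w_a$ be the law of $g_i(a)$ for uniformly random $i$. For a lottery $p$ over profiles, let $w_p=\sum_ap(a)w_a$. For record laws $\mu,\nu$, define
$$F(\mu,\nu)=\mathbb E\tanh\Big(\frac\beta{2m}\sum_{i=1}^m(X_i-Y_i)\Big),$$
with independent $X_i\sim\mu$ and $Y_i\sim\nu$. This function is antisymmetric and is $2m$-Lipschitz in each argument.

**The ratio of transition probabilities.** Let $\mu_j$ and $\nu_j$ be the record laws of a mutant and a resident in a group with $j$ mutants. With $b_j(x)=\binom{n-1}jx^j(1-x)^{n-1-j}$, set
$$\mu(x)=\sum_{j=0}^{n-1}b_j(x)\mu_{j+1},\qquad \nu(x)=\sum_{j=0}^{n-1}b_j(x)\nu_j.$$
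When the population contains $k$ mutants, let $\alpha_k=\mathbb E\tanh(\beta(\pi_{\rm M}-\pi_{\rm R})/2)$, where $\pi_{\rm M}$ and $\pi_{\rm R}$ are the remembered averages of a mutant and a resident. Then
$$\alpha_k=F\big(\mu(k/N),\nu(k/N)\big)+O(1/N).\tag{S1}$$
The error covers sampling without replacement. It also covers shared games, as in [2], and any change of order $1/N$ in the laws $\mu_j,\nu_j$.

The probabilities of gaining and losing a mutant have ratio $(1+\alpha_k)/(1-\alpha_k)$. The standard absorption formula for birth–death chains gives
$$\frac1\rho=\sum_{i=0}^{N-1}\exp\Big(-2\sum_{k=1}^i\operatorname{artanh}\alpha_k\Big).\tag{S2}$$

**Lemma 1.** *Fix $C_1>0$ and $x_0\in(0,1)$. There are $c,C>0$ such that:*

*(a) If $\alpha_k\le C_1/N$ for all $k\le x_0N$, then $\rho\le C/N$.*

*(b) If $0\le d\le1$ and $\alpha_k\ge d(k/N)^{n-1}-C_1/N$ for all $k$, then $\rho\ge c\,d^{1/n}N^{1/n-1}$.*

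*Proof.* Since $|\alpha_k|\le\tanh(\beta/2)$, we have $|\alpha_k|\le|\operatorname{artanh}\alpha_k|\le\cosh^2(\beta/2)|\alpha_k|$.

In (a), at least $x_0N$ terms of (S2) are therefore bounded below by a positive constant.

In (b), we may assume $d>0$. We have $\operatorname{artanh}\alpha_k\ge d(k/N)^{n-1}-O(1/N)$, and hence
$$\frac1\rho\le C\sum_{i\ge0}\exp\Big(-\frac{2d\,i^n}{nN^{n-1}}\Big)\le C'\Big(\frac{N^{n-1}}d\Big)^{1/n}.\qquad\square$$

## S2 Constructions of strategies

None of the constructions in this section involves $m$ or $\beta$.

### S2.1 Mutants that recognize each other

Let $\sigma_a$ be the strategy that plays uniformly until the realized profile is a permutation of $a$, and then always chooses its own action from that round. As $\delta\to1$, its record law in self-play is within $n\ell\varepsilon+o(1)$ of $w_a$.

**Lemma 2.** *Fix a profile $a$, an accuracy $\eta>0$ and an integer $K'\ge0$. Put $\gamma=|A|^{-nK'}$. In long games with rare errors, every resident $s$ has a mutant with the following properties, where $v=\nu_0$. For $1\le j<n$, both $\mu_j$ and $\nu_j$ are within $\eta$ of $v$. The law $\mu_n$ is within $\eta$ of $(1-\gamma)v+\gamma w_a$.*

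*Proof.* Divide the beginning of the game into $J$ intervals of length $K+K'$. The mutant signals during one interval, to be chosen below.

In each of the first $K$ rounds of that interval, every player has a *marked action*. This is the action that $s$ is least likely to choose in that player's position, with ties broken by a fixed order. All players can compute all marked actions. The mutant chooses its own. A player *passes* if it realizes its marked action in more than $2K/3$ of these rounds.

In the remaining $K'$ rounds the mutant plays uniformly. This draw *succeeds* if all actions realized in these rounds equal one fixed action. If everyone passes and the draw succeeds, the mutant switches to $\sigma_a$. At all other times it follows $s$.

A resident realizes its marked action with conditional probability at most $1/2$. A mutant does so with probability at least $3/4$ if $\varepsilon\le1/4$. By the Azuma–Hoeffding inequality we can choose $K$, independently of $s$ and $\varepsilon$, so that exactly the mutants pass with probability at least $1-\eta/4$.

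We now choose the interval. Let $P$ be the law of infinite self-play of $s$. Let $P_{j,i}$ be the law when $j$ given players signal in interval $i$ and always return to $s$ afterwards. For $j=n$, condition also on the failure of the draw. This last case is omitted if $K'=0$.

The density $Z_{j,i}=dP_{j,i}/dP$ is determined by the history up to the end of interval $i$. It has conditional mean one given the history before that interval, and it is at most $\Lambda=2(|A|/\varepsilon)^{n(K+K')}$. For fixed $j$, the variables $Z_{j,i}-1$ are therefore orthogonal in $L^2(P)$, with norms at most $\Lambda$. Since $0\le f_h\le1$ in (1), Bessel's inequality gives
$$\sum_{i=1}^J\big(\mathbb E_{P_{j,i}}f_h-\mathbb E_Pf_h\big)^2\le\Lambda^2.$$
Sum over $j$ and $h$. For large $J$, depending on $\varepsilon$ but not on $s$ or $\delta$, there is an $i$ for which all these block laws are within $\eta/4$ of the self-play block law. The mutant uses this interval.

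In a mixed group, the law of play is within $\eta/4$ of $P_{j,i}$. In a group of mutants it is within $\eta/4$ of a mixture. This mixture gives weight $1-\gamma$ to $P_{n,i}$, and weight $\gamma$ to play that switches to $\sigma_a$ by round $J(K+K')$. Taking $\varepsilon$ small and then $\delta$ close to one proves the claim. $\square$

### S2.2 Residents that review a plan

**Lemma 3.** *Fix a lottery $p$ over profiles and $\eta>0$. In long games with rare errors, for every strategy $s^\dagger$ there is a resident $s$ with the following property. For any mutant and $0\le j<n$, the block law in a group with $j$ mutants is within $\eta$ of*
$$(1-\omega_j)Q_j+\omega_jP_j,\qquad \omega_j\in[0,1],\quad\omega_0=0.$$
*Under $Q_j$ each player's record has law $w_p$, and $Q_j$ is balanced if $n=2$. The law $P_j$ is a mixture of block laws of games in which the residents use $s^\dagger$ from the start, against some behaviour of the other players.*

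*Proof.* The resident plays uniformly for $T_0$ rounds and ranks the players by the lexicographic order of their action sequences. If there is a tie, it switches to $s^\dagger$.

Otherwise play proceeds in cycles of length $K=\lceil(1-\delta)^{-1/2}\rceil$. A cycle contains one segment for each profile $a$ and shift $k\in\{0,\dots,n-1\}$, of length within one of $Kp(a)/n$. In that segment, the player of rank $i$ is prescribed the action $a_{i+k}$, with indices modulo $n$. The resident follows this prescription. A cycle *fails* if the realized and prescribed profiles differ in more than $\eta'K$ rounds, where $\eta'=\eta/(10\ell)$. After a failed cycle the resident switches to $s^\dagger$, started afresh.

Let $T\le\infty$ be the switching time and put $\omega_j=\mathbb E\delta^T$. By (1), blocks starting at or after $T$ contribute $\omega_jP_j$. Blocks starting in the first $T_0$ rounds or in the failed cycle have total weight at most $(T_0+K)(1-\delta)=o(1)$.

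Within any cycle that does not fail, the weights in (1) agree up to a factor $\delta^K\to1$. At most $\ell\eta'K$ blocks inside the cycle contain a mismatch, and a bounded number cross the end of a segment. Up to a relative error $\ell\eta'+o(1)$, the cycle thus contributes constant blocks with profile drawn from $p$ and a uniform shift. Averaging over rankings defines $Q_j$, which has the stated properties.

In self-play a tie has probability at most $n^22^{-T_0}$. If $n\varepsilon<\eta'/2$, Hoeffding's inequality bounds the probability that a given cycle fails by $e^{-\eta'^2K/2}$. Hence
$$\mathbb E\delta^T\le n^22^{-T_0}+K^2e^{-\eta'^2K/2}.$$
This is below $\eta/2$ for large $T_0$ and $\delta$ close to one, so we may replace $\omega_0$ by zero. $\square$

### S2.3 Enforcing symmetry in pairs

**Lemma 4.** *Let $n=2$ and $\eta>0$. For every $\varepsilon$ there is a strategy $s^\dagger$ such that, for $\delta$ close to one, its block law against every co-player is within $\eta$ of a balanced law.*

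*Proof.* Write $\bar h$ for the block $h$ with the players exchanged. Divide time into episodes of $K$ rounds. For an episode, let $V_h$ be the number of occurrences of $h$ inside it minus the number of occurrences of $\bar h$, divided by $K$. The vector $V$ has Euclidean norm at most $2$, and exchanging the players turns $V$ into $-V$.

For any vector $S$, the episode with errors and payoff $\langle S,V\rangle$ is therefore a finite symmetric zero-sum game. Its value is zero. By backward induction, a player can ensure $\mathbb E\langle S,V\rangle\le0$ with a rule that depends only on realized actions.

Let $V^{(j)}$ belong to episode $j$, and put $S_j=V^{(1)}+\dots+V^{(j)}$. In episode $j+1$, the strategy $s^\dagger$ uses this rule for $S=S_j$. Then $\mathbb E\|S_{j+1}\|^2\le\mathbb E\|S_j\|^2+4$, so $\mathbb E\|S_j\|\le2\sqrt j$. With $\lambda=\delta^K$, summation by parts and Jensen's inequality give
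$$\mathbb E\Big\|(1-\lambda)\sum_{j\ge0}\lambda^jV^{(j+1)}\Big\|=\mathbb E\Big\|(1-\lambda)^2\sum_{j\ge0}\lambda^jS_{j+1}\Big\|\le2\sqrt{1-\lambda}.$$
The expectation of the vector on the left differs from $(\mathbb Ef_h-\mathbb Ef_{\bar h})_h$ by $O(\ell/K)+o(1)$ as $\delta\to1$, uniformly in the co-player. Choose $K$ large and then $\delta$ close to one. The block law is then within $\eta$ of the average of itself and its mirror image. $\square$

## S3 Analytical results for pairs

### S3.1 Comparing balanced records

For a balanced record law $\mu$, let $d(\mu)\ge0$ be $g^*$ minus its mean. Put $\kappa=(\beta/2)\operatorname{sech}^2(\beta/2)$. This is the least slope of $y\mapsto\tanh(\beta y/2)$ on $[-1,1]$, and $\kappa<1$.

**Lemma 5.** *Let $n=2$, and let $\mu,\nu,v,e$ be balanced record laws with $d(e)=0$. Then for $x\in[0,1]$,*
$$F(\mu,\nu)\le\tfrac\beta2d(\nu)-\kappa\,d(\mu),\tag{S3}$$
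$$F\big((1-x)v+xe,\,v\big)\ge\kappa\,x\,d(v).\tag{S4}$$

*Proof.* A balanced record can be written as $g^*-D+\zeta H$. Here $D\ge0$ is the shortfall of the two players' average record, $H$ is half the absolute difference of their records, and $\zeta$ is a fair sign independent of $(D,H)$.

Condition on $(D,H)$ for all $2m$ records. The difference of the two sample averages is $\Delta+W$, where $\Delta=\bar D_\nu-\bar D_\mu$ is the difference of the average shortfalls and $W$ is symmetric about zero. The function $\psi(y)=\mathbb E\tanh(\beta(y+W)/2)$ is odd. Since $|\Delta+W|\le1$ and $W$ is symmetric, $|y+W|\le1$ whenever $|y|\le|\Delta|$. On that interval, $\kappa\le\psi'\le\beta/2$. For either sign of $\Delta$ it follows that
$$\psi(\Delta)\le\tfrac\beta2\bar D_\nu-\kappa\bar D_\mu.$$
Taking expectations gives (S3).

For (S4), condition on the set $I$ of indices at which the first sample is drawn from $e$. For $i\notin I$, the difference $X_i-Y_i$ is symmetric, and we include it in $W$. For $i\in I$, condition on $(D,H)$ as before. Now $\Delta$ is the sum of the second sample's shortfalls over $I$, divided by $m$. Thus $\Delta\ge0$, $\mathbb E\Delta=x\,d(v)$ and $\psi(\Delta)\ge\kappa\Delta$. $\square$

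### S3.2 Proof of Theorem 1

Let $a$ be an efficient profile and put $e=w_a$.

For (a), use Lemma 2 with $K'=0$ and $\eta=1/N$. By (S1) and (S4),
$$\alpha_k\ge\kappa\big(g^*-\pi(s)\big)k/N-O(1/N).$$
Lemma 1(b) gives the claim.

For (b), use Lemma 3 with $p$ concentrated on $a$ and with $s^\dagger$ from Lemma 4, both at accuracy $1/N$. Then $\nu_0$ is within $1/N$ of $e$. For any mutant, the block law of a mixed pair is within $2/N$ of a balanced law. Hence $\mu_1$ and $\nu_1$ are within $2/N$ of the same balanced record law $w$. The law $\mu_2$ is balanced as well. By (S3),
$$F\big((1-x)w+x\mu_2,\ (1-x)e+xw\big)\le\big(\tfrac\beta2x-\kappa(1-x)\big)\,d(w).$$
This is nonpositive for $x\le1/(1+\cosh^2(\beta/2))$, so Lemma 1(a) applies.

By (b), $g^*$ is stable. By (a), a strategy satisfying (2) has $g^*-\pi(s)=O(1/N)$. So no other payoff is stable. $\square$

### S3.3 Proof of the Corollary

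**The additional strategy.** For $T$ rounds, $U$ plays uniformly and estimates the co-player's response to each history of length $L$. It then plays $T$ copies of a fixed word, which consists of one action repeated $L+1$ times followed by a different action. If both players realize the word exactly in more than half of the copies, $U$ switches to $\sigma_a$, with $a$ efficient. Otherwise it adopts the memory-$L$ strategy whose behaviour, including errors, is closest to its estimate.

For small $\varepsilon$, two $U$-players realize a given copy with probability at least $3/4$. A memory-$L$ co-player must respond differently to the same history in the last two rounds of the word. Against it, each copy is realized with conditional probability at most $1/4$. The test is therefore correct with probability tending to one as $T\to\infty$.

Fix $\varepsilon$. Whatever the past, each history of length $L$ occurs in the next $L$ rounds with probability at least $(\varepsilon/|A|)^{2L}$. Thus the estimate converges in probability, uniformly over memory-$L$ co-players. The same bound shows that the Markov chain of two memory-$L$ strategies mixes uniformly, and that its stationary law is uniformly continuous in the strategies.

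Take $\varepsilon$ small, then $T$ large, then $\delta$ close to one. For every memory-$L$ strategy $s$, both record laws in a game between $s$ and $U$ are now within $1/N$ of the self-play law of $s$. The self-play law of $U$ is within $1/N$ of $e$.

**The stationary distribution.** By (S4), the antisymmetry of $F$ and Lemma 1,
$$\rho(s,U)\ge c\sqrt{(g^*-\pi(s))/N},\qquad\rho(U,s)\le C/N.$$
For fixed $N$, (S2) bounds all fixation probabilities away from zero. So $U$ is reached from every state with uniformly positive probability, and there is a unique stationary law $\Pi$. Equating the flows into and out of $U$ gives
$$\xi c\int_{s\ne U}\sqrt{(g^*-\pi(s))/N}\;d\Pi(s)\le C/N.$$
The claim follows because $y\le\sqrt y$ on $[0,1]$ and $g^*-\pi(U)\le1/N$. $\square$

## S4 Analytical results for groups

### S4.1 Criteria for stability

Put $\theta=\beta/m$ and $t(y)=\tanh(\theta y/2)$. For a record law $v$, define
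$$u_v(y)=\mathbb E\,t(y-Y+Z),\qquad Z=\sum_{i=2}^m(Y_i'-Y_i),$$
where $Y$ and all $Y_i,Y_i'$ are independent with law $v$. The function $u_v$ is strictly increasing and Lipschitz, and $\int u_v\,dv=0$. Expanding in the number of records drawn from $w$ gives, uniformly in $v$ and $w$,
$$F\big((1-y)v+yw,\,v\big)=my\int u_v\,dw+O(y^2).\tag{S5}$$

**Lemma 6.** *If $\pi$ is stable, there is a balanced record law $v$ with mean $\pi$ such that $\int u_v\,dw_a\le0$ for every profile $a$.*

*Proof.* For each $N$, choose $\varepsilon,\delta$ and a strategy satisfying (2). We may also require that Lemma 2 holds at accuracy $1/N$ for all $a$ and all $K'\le N$. Along a subsequence, the self-play laws $v_N$ converge to a balanced law $v$ with mean $\pi$.

Suppose $\int u_v\,dw_a>0$. By (S5) and continuity in $v$, there are $c>0$ and $\gamma=|A|^{-nK'}$ such that
$$F\big((1-y)v_N+yw_a,\,v_N\big)\ge cy\qquad(0\le y\le\gamma)$$
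for all large $N$ in the subsequence. The mutant of Lemma 2 then has $\alpha_k\ge c\gamma(k/N)^{n-1}-O(1/N)$. Lemma 1(b) gives $N\rho\ge c'N^{1/n}$, contradicting (2). $\square$

For a block $h$, write $x_i(h)$ for the record of player $i$.

**Lemma 7.** *Let $v=w_p$ for a lottery $p$, and let $a^0$ be an action. The mean of $v$ is stable if the following conditions hold.*

*(i) For every block, $\sum_iu_v(x_i(h))\le0$.*

*(ii) If $I$ is a nonempty proper subset of the players, and all players outside $I$ play $a^0$ throughout $h$, then $\sum_{i\in I}u_v(x_i(h))<0$.*

*(iii) If $m\ge2$, equality in (i) occurs only when the empirical law of the $n$ records is $v$. Also, if $m\ge2$, a player whose co-players all play $a^0$ earns at most the least value in the support of $v$.*

*Proof.* Apply Lemma 3 at accuracy $1/N$, with $s^\dagger$ always choosing $a^0$. Take $\varepsilon\le1/N$, so that errors by punishing residents affect a block with probability $O(1/N)$. By (S1), we may then assume that $\nu_0=v$ and that for $1\le j<n$,
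$$\mu_j=(1-\omega_j)v+\omega_j\chi_j,\qquad\|\nu_j-v\|\le\omega_j.$$
Here $\chi_j$ is the record law of a uniformly chosen mutant in a random block throughout which the residents play $a^0$. There are finitely many blocks, so (ii) gives $\int u_v\,d\chi_j\le-c$.

Put $\Omega=\sum_{j=1}^{n-1}b_{j-1}(x)\omega_j$. For $x\le1/2$ we have $b_j\le2nx\,b_{j-1}$. Hence $\nu(x)$ is within $2nx\Omega$ of $v$, and
$$F(\mu(x),\nu(x))\le F(\mu(x),v)+4mnx\Omega.$$
By Lemma 1(a), it suffices to show that $F(\mu(x),v)\le-c'\Omega$ for all $x$ below a positive constant.

For $m=1$, we have $F(\mu(x),v)=\int u_v\,d\mu(x)$. This is at most $-c\Omega$, because (i) gives $\int u_v\,d\mu_n\le0$.

For $m\ge2$, let $\omega_n$ be the probability that a group of mutants produces a block with strict inequality in (i). By (iii), $\mu_n=(1-\omega_n)v+\omega_n\chi_n$ with $\int u_v\,d\chi_n\le-c$, after decreasing $c$ if necessary. Thus
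$$\mu(x)=(1-y_1-y_2)v+y_1\chi_1+y_2\chi,$$
where $\chi$ is a mixture of $\chi_2,\dots,\chi_n$, $y_2\le nx$ and $y_1+y_2\ge\Omega$. Write $G(y_1,y_2)$ for $F(\cdot,v)$ evaluated at this mixture. It is a polynomial with uniformly bounded coefficients, and $G(0,0)=0$.

By (iii), replacing a draw from $v$ by a draw from $\chi_1$ never raises the record. The expected decrease is bounded away from zero, since $u_v$ is Lipschitz and $\int u_v\,d(v-\chi_1)\ge c$. The slope of $\tanh$ is bounded below on the relevant range, so $G(y_1,0)\le-c_1y_1$. By (S5), $\partial_2G\le-mc+C(y_1+y_2)$. Therefore
$$G(y_1,y_2)\le-c_1y_1-mcy_2+Cy_2(y_1+y_2).$$
For small $x$ this is at most $-c'(y_1+y_2)\le-c'\Omega$. $\square$

### S4.2 Proof of Theorem 2

For $\ell=1$, a balanced record law $v$ is a mixture of the laws of $X_0,\dots,X_n$, with some weights $p$. For $m=1$ we have $\mathbb Eu_v(X_j)=\sum_kM_{jk}p_k$. By Lemma 6, every stable payoff therefore comes from a maximal lottery.

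Conversely, let $p$ be maximal and apply Lemma 7 with $a^0$ equal to defection. Condition (i) is maximality, and (iii) is vacuous. For (ii), suppose first that everyone defects. The common payoff is below that of mutual cooperation, at which $u_v\le0$. So $u_v$ is negative there. Otherwise the group is mixed. The players outside $I$ are defectors, and their values of $u_v$ strictly exceed the group average. The average over $I$ is then strictly below the group average, which is nonpositive. $\square$

**The three-player example.** For $1<r<3/2$ the payoffs are ordered as
$$\tfrac r3-1<\tfrac{2r}3-1<0<r-1<\tfrac r3<\tfrac{2r}3,$$
which gives the stated limits of $M_{32},M_{13},M_{21}$. For a maximal lottery, $(Mp)_0<(Mp)_3\le0$. Together with $p^{\mathsf T}Mp=0$, this forces $p_0=0$. The inequalities for $j=1,2,3$ then read
$$M_{13}p_3\le M_{21}p_2,\qquad M_{21}p_1\le M_{32}p_3,\qquad M_{32}p_2\le M_{13}p_1.$$
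When the three entries are positive, these force $(p_1,p_2,p_3)\propto(M_{32},M_{13},M_{21})$. The limit is $(3,3,1)/7$, with cooperation rate $4/7$.

### S4.3 Proof of Theorem 3

Lemmas 6 and 7 do not depend on the units of payoff. Let $v$ be the point mass at $r-1$. In a block, let $B_i\in[0,1]$ be the fraction of rounds in which player $i$ defects. Let $\bar B$ be the group average and put $z=r\bar B$. Then $x_i(h)-(r-1)=B_i-z$.

Full cooperation is stable provided that
$$\sum_it(B_i-z)<0\qquad\text{whenever }\bar B>0.\tag{S6}$$
To see this, apply Lemma 7 with defection as $a^0$. Conditions (i) and (iii) hold by (S6) and because a player among defectors earns at most zero. Condition (ii) holds because players who always defect have the highest record in the group.

**Part (a).** Put $n_+=\lfloor n/2\rfloor+1$. Since $r\ge r_n$, we have $\sum_iB_i\le n_+z$. Call player $i$ a winner if $B_i>z$. The number $q$ of winners is at most $n_+-1$.

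The function $t$ is odd, and it is concave on $[0,\infty)$. For a non-winner this gives $t(B_i-z)\le t(z)(B_i/z-1)$. For a winner it gives $t(B_i-z)<t(B_i)\le t(z)B_i/z$. Hence
$$\sum_it(B_i-z)\le t(z)\,(n_+-n+q),$$
with strict inequality if $q\ge1$. As $n_+<n$, this proves (S6) whenever $q\le n-n_+$.

The only remaining case has $n$ even and $q=n/2\ge2$. For a winner $i$ and a non-winner $j$,
$$B_i+B_j+(q-1)z<\sum_kB_k\le(q+1)z.$$
So $t(B_i-z)+t(B_j-z)<0$. Pairing winners with non-winners proves (S6).

Now let $m=1$, and let $v'$ be a balanced law with mean below $r-1$. By (S6), $u_{v'}(r-1)=-F(v',v)>0$. Lemma 6 therefore excludes every other payoff.

**Part (b).** Suppose $(e^\theta-1)/\theta<r$, which holds for all small $\theta$. For $\bar B>0$, convexity gives
$$\frac1n\sum_ie^{\theta(B_i-z)}\le\big(1+(e^\theta-1)\bar B\big)e^{-\theta r\bar B}<1.$$
Now $t(y)$ is an increasing concave function of $e^{\theta y}$ that vanishes when $e^{\theta y}=1$. Jensen's inequality yields (S6), for every $\ell$.

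For instability, note that $v$ is the only balanced law with mean $r-1$. Let $a$ have $n_+$ defectors. Then
$$n\int u_v\,dw_a=n_+\,t\Big(1-\frac{rn_+}n\Big)-(n-n_+)\,t\Big(\frac{rn_+}n\Big).$$
If $r<r_n$, this tends to $2n_+-n>0$ as $\theta\to\infty$. It does not depend on $\ell$, and Lemma 6 completes the proof. $\square$

### S4.4 Proof of Theorem 4

**Part (a).** We may assume $\theta\le1$. Take $v$ from Lemma 6 and put $\phi(y)=\mathbb E\,t(y+Z)$. This function is odd. From $|t''|\le\theta t'$ and $|t'''|\le\theta^2t'$, we obtain $\phi'(y)\le3\phi'(0)$ and $|\phi'''(y)|\le3\theta^2\phi'(0)$ for $|y|\le1$. Taylor's theorem gives
$$|\phi(y)-\phi'(0)y|\le\theta^2\phi'(0)\qquad(|y|\le1).$$
For an efficient profile $a$ and independent $X\sim w_a$ and $Y\sim v$, it follows that
$$0\ge\int u_v\,dw_a=\mathbb E\phi(X-Y)\ge\phi'(0)\,(g^*-\pi-\theta^2).$$
Since $\phi'(0)>0$, this proves (a).

**A family of games.** Parts (b) and (c) use four actions $\mathsf E,\mathsf I,\mathsf O,\mathsf V$. If everyone plays $\mathsf E$, each player earns $y_E$. If one player plays $\mathsf O$ and all others play $\mathsf I$, they earn $y_O$ and $y_I$, respectively. Otherwise everyone earns zero. We apply Lemma 7 with $a^0=\mathsf V$, which forces all payoffs to zero. For any $v$ with positive mean, $u_v(0)<0$. Thus (ii) and the second part of (iii) hold automatically.

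**Part (b).** Define $y_0$ by $(n-1)t(y_0)=t(1/2)$. Strict concavity gives $(n-1)y_0<1/2$. Let $y$ be midway between $y_0$ and $1/(2(n-1))$, and set
$$y_E=\tfrac12,\qquad y_O=1,\qquad y_I=\tfrac12-y.$$
Take $v$ to be the point mass at $1/2$. The sum in (i) is zero when everyone plays $\mathsf E$. For any other profile it is $-n\,t(1/2)$ or $t(1/2)-(n-1)t(y)$, and both are negative. Hence $1/2$ is stable, and its distance from $g^*$ is
$$\frac{1/2-(n-1)y_0}{2n},\qquad\text{where}\quad y_0=\frac2\theta\operatorname{artanh}\frac{\tanh(\theta/4)}{n-1}.$$
The numerator is positive and continuous in $\theta$. It tends to $1/2$ as $\theta\to\infty$, and it is asymptotic to $(1-(n-1)^{-2})\theta^2/96$ as $\theta\to0$. This proves (b).

**Part (c).** Set $y_O=0$, $y_I=1$ and $y_E=1-1/(2n)$, so that $g^*=y_E$. The only balanced law with mean $y_E$ is the point mass there. Against it, the unequal outcome has
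$$(n-1)\,t(1-y_E)-t(y_E)\to n-2>0\qquad(\beta\to\infty).$$
By Lemma 6, $g^*$ is not stable for large $\beta$.

Now let $v$ be the record law of the unequal outcome, with mass $1/n$ at zero and the rest at one. The variable $Z$ is the difference of two independent, identically distributed, bounded integer variables. Put $z_k=\mathbb P(Z=k)$. The Cauchy–Schwarz inequality gives $z_1<z_0$, strictly because the support is finite. As $\beta\to\infty$,
$$u_v(1)\to\frac{z_0+z_1}n,\qquad u_v(y)\to-\frac{(n-2)z_0}n\quad(0<y<1),$$
and $u_v(0)\le u_v(y)$ throughout.

If a block has $n-1$ records equal to one, it repeats the unequal outcome with the same player excluded. Its empirical record law is $v$, and the sum in (i) is zero. Every other block has at most $n-2$ records equal to one. Its sum therefore has a limit of at most
$$\frac{(n-2)(z_0+z_1)}n-\frac{2(n-2)z_0}n=\frac{(n-2)(z_1-z_0)}n<0.$$
There are finitely many blocks, so Lemma 7 applies for all sufficiently large $\beta$. The inefficient payoff $1-1/n$ is then stable. $\square$
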